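# A Short Stability Proof for Asynchronous Sensitivity-Based Distributed NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary and self-contained proof of the stability theorem of Pierer von Esch, Völz and Graichen (2026) for distributed model predictive control with asynchronous sensitivity-based distributed programming (SBDP). One application of Banach's fixed-point theorem yields the solutions of the local problems, the contraction of the SBDP update and the error bound for the applied control. One induction over the sampling steps then gives invariance and exponential stability under the original iteration thresholds. Neither the perturbation theory of optimal control problems nor any earlier convergence result for SBDP is needed.

## 1. Introduction

Networks of coupled subsystems are often too large for centralized model predictive control (MPC). In cooperative distributed MPC (DMPC), the agents solve a common optimal control problem (OCP) by a distributed algorithm, which in real time must be stopped after a few iterations. Stability under truncated optimization is known for centralized MPC (Graichen and Kugi, 2010; Liao-McPherson et al., 2020; Zanelli et al., 2021) and for synchronous DMPC (Bestler and Graichen, 2019; Pierer von Esch et al., 2025b). Pierer von Esch et al. (2026), cited below as PVG, obtain it for SBDP with asynchronous updates and bounded delays. Their Theorem 2 rests on three imported results: the Lipschitz stability theorem for parametric OCPs of Dontchev and Hager (1993, Thm. 5), a contraction estimate (Pierer von Esch et al., 2025b, Lem. 2) and an asynchronous convergence theorem (Pierer von Esch et al., 2025a, Thm. 1). Five further lemmas, two comparison systems and the Perron–Frobenius theorem then lead to stability.

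This paper proves the theorem directly from Banach's fixed-point theorem and Gronwall's inequality. The main observation is that the part of an agent's Hamiltonian containing the control does not contain the communicated data. The control is therefore a Lipschitz function of the agent's own state and adjoint, and this function is the same for all iterates and for the centralized solution. After it is substituted, the optimality conditions form an integral equation whose Lipschitz constant, in the unknown and the data jointly, is proportional to the horizon. Solvability and contraction thus follow from one inequality.

The individual tools are known. Fixed-point iterations on optimality conditions are used as numerical solvers by Graichen (2012) and, for SBDP, by Pierer von Esch et al. (2025c). The needle variation and the sufficiency calculation in Lemma 1 are classical, and the counting of delays follows Bertsekas and Tsitsiklis (1989). The one-step estimates and the invariance argument in Section 4 are those of Zanelli et al. (2021) and PVG. The former assume contraction of the optimizer and conclude with a weighted sum. We conclude with a weighted maximum, as in small-gain theory (Jiang et al., 1996). The main saving lies in the analysis of the optimizer.

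Section 2 states the problem, and Section 3 describes and analyzes the algorithm. Stability is proved in Section 4. Section 5 compares the statement with that of PVG and gives an example, before Section 6 concludes.

*Notation:* For a vector belonging to one agent, $|\cdot|$ is the Euclidean norm. For a stacked vector, it is the largest Euclidean norm of its blocks. For trajectories, $\|g\|=\max_{\tau\in[0,T]}|g(\tau)|$.

## 2. Problem statement

The agents $i\in\mathcal V=\{1,\dots,M\}$ are the vertices of an undirected graph with neighborhoods $\mathcal N_i$. Their dynamics and integral costs are neighbor-affine,

$$
f_i=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad
l_i=l_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j).
$$

These functions and the terminal costs $L_i$ are twice continuously differentiable, and $f=[f_i]_{i\in\mathcal V}$ satisfies $f(0,0)=0$. The input set $\mathbb U=\prod_i\mathbb U_i$ is compact and convex. At each time $t_k=t_0+k\Delta t$, the centralized OCP

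$$
V(\xi)=\min_{u\in C([0,T];\mathbb U)}\ \sum_{i\in\mathcal V}\Big(L_i(x_i(T))+\int_0^T l_i\,\mathrm d\tau\Big)
\quad\text{s.t.}\quad \dot x=f(x,u),\quad x(0)=\xi \tag{1}
$$

is posed for the current plant state $\xi=x_k$, with $T\ge\Delta t$. For all $T\in(0,\hat T]$ and all $\xi$ in a compact set $\mathbb X_0\ni0$, it is supposed to have a locally unique minimizer $u^*(\cdot;\xi)$. The corresponding state and adjoint are collected in $p^*(\cdot;\xi)$, with blocks $p_i^*=(x_i^*,\lambda_i^*)$.

The origin is the setpoint, i.e., $V(0)=0$ and $u^*(\cdot;0)=0$. In particular $0\in\mathbb U_i$. By restricting $u_i$ to the span of $\mathbb U_i$, we may suppose that $\mathbb U_i$ has interior points.

## 3. Asynchronous sensitivity-based DMPC

### 3.1. Local problems and control law

Given continuous external trajectories $p=(\tilde x_j,\tilde\lambda_j)_{j\in\mathcal V}$, agent $i$ considers the local OCP

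$$
\begin{aligned}
\min_{u_i\in C([0,T];\mathbb U_i)}\ &\bar J_i(u_i)=L_i(x_i(T))+\int_0^T\Big(l_i+\sum_{j\in\mathcal N_i}g_{ji}^\top(x_i-\tilde x_i)\Big)\mathrm d\tau\\
\text{s.t.}\ &\dot x_i=f_i,\quad x_i(0)=\xi_i .
\end{aligned}\tag{2}
$$

Here $l_i$ and $f_i$ are evaluated at the neighbor states $\tilde x_j$, and the sensitivities are $g_{ji}=\nabla_{x_i}(l_{ji}+\tilde\lambda_j^\top f_{ji})(\tilde x_j,\tilde x_i)$. With the Hamiltonian $H_i=l_i+\sum_jg_{ji}^\top(x_i-\tilde x_i)+\lambda_i^\top f_i$, the first-order conditions are

$$
\begin{aligned}
&\dot x_i=f_i,\quad x_i(0)=\xi_i,\qquad \dot\lambda_i=-\nabla_{x_i}H_i,\quad\lambda_i(T)=\nabla L_i(x_i(T)),\\
&\nabla_{u_i}H_i^\top(w-u_i(\tau))\ge0\quad\text{for all }w\in\mathbb U_i,\ \tau\in[0,T].
\end{aligned}\tag{3}
$$

Two facts can be read off. First, $(u_i^*,p_i^*)$ solves (3) for $p=p^*$, because the $g_{ji}$ are exactly the neighbors' terms in the adjoint equation of (1). Second, $H_i$ depends on $u_i$ only through

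$$
h_i(u_i,y)=l_{ii}(x_i,u_i)+\lambda_i^\top f_{ii}(x_i,u_i),\qquad y=(x_i,\lambda_i),
$$

which does not contain $p$.

In one update, agent $i$ computes the local minimizer of (2) near $u_i^*$ and sends its state and adjoint, denoted by $\Phi_i(p)$, to its neighbors. After $\bar q$ updates in the whole network, the agents apply their latest controls $\hat u$ on $[t_k,t_{k+1})$. The final iterate serves as the initial guess at $t_{k+1}$.

### 3.2. The asynchronous process

Number the updates within one sampling step by $q=0,1,\dots$, and let $\mathcal S(q)$ be the set of agents updating at event $q$. PVG take singletons, but any sets are allowed below. With delays $d_{ij}(q)\in\mathbb N_0$, and with $p^q=p^0$ for $q<0$,

$$
p_i^{q+1}=\begin{cases}\Phi_i\big((p_j^{\,q-d_{ij}(q)})_j\big),&i\in\mathcal S(q),\\ p_i^q,&i\notin\mathcal S(q).\end{cases}
$$

We write $u^q$ for the agents' latest controls and $e^q(\xi)=\|p^q-p^*(\cdot;\xi)\|$ for the optimization error.

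**Assumption 1.** There are integers $d\ge0$ and $s\ge1$ such that all delays are at most $d$ and each agent updates at least once in any $s$ consecutive events.

### 3.3. Algorithmic analysis

Along the centralized solution, let $A_i$ and $B_i$ be the Jacobians of $f_i$ in $x_i$ and $u_i$. Likewise, let $P_i=\nabla^2L_i(x_i^*(T))$, $Q_i=\nabla^2_{x_ix_i}H_i$, $R_i=\nabla^2_{u_iu_i}H_i$ and $S_i=2\nabla^2_{x_iu_i}H_i$.

**Assumption 2.** For each $i\in\mathcal V$, $\xi\in\mathbb X_0$ and $T\in(0,\hat T]$, there is $\rho_i>0$ such that

$$
\delta x(T)^\top P_i\,\delta x(T)+\int_0^T\big(\delta x^\top Q_i\delta x+\delta x^\top S_i\delta u+\delta u^\top R_i\delta u\big)\mathrm d\tau\ \ge\ \rho_i\int_0^T|\delta u|^2\mathrm d\tau \tag{4}
$$

for all continuous perturbations $\delta u$ with values in $\mathbb U_i-\mathbb U_i$, where $\delta\dot x=A_i\delta x+B_i\delta u$ and $\delta x(0)=0$.

Call constants $r_1,L>0$ and $C\in(0,1)$ *admissible at $\xi$* if, whenever $\|p-p^*\|\le r_1$, each OCP (2) has a locally unique minimizer $u_i$ satisfying

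$$
\|\Phi_i(p)-p_i^*\|\le C\,\|p-p^*\|,\qquad \|u_i-u_i^*\|\le L\,\|\Phi_i(p)-p_i^*\|. \tag{5}
$$

**Lemma 1.** *Let Assumption 2 hold. There are $\bar T,\varepsilon>0$ such that, for each $T<\bar T$, one triple $(r_1,L,C)$ is admissible at all $\xi\in\mathbb X_0$ with $|\xi|+\|u^*(\cdot;\xi)\|\le\varepsilon$. If the $\rho_i$ do not depend on $\xi$ and $T$, the triple is admissible on all of $\mathbb X_0$.*

**Proof.** Since $\mathbb X_0$ and $\mathbb U$ are compact, the trajectories $p^*$ stay in a fixed ball for all small $T$. The same then holds for the states in (2) when $\|p-p^*\|\le1$. We write $K$ for positive constants, independent of $\xi$ and $T$, that arise from derivative bounds on such balls. It suffices to treat one agent $i$.

*i) Strong convexity.* Insert $\delta u=\varphi w$ into (4), where $w\in\mathbb U_i-\mathbb U_i$ and $0\le\varphi\le1$ is a continuous bump supported in an interval of length $\theta$ containing $\tau$. Since $\|\delta x\|\le K\int|\delta u|$, the terms containing $\delta x$ are at most $K\theta\int|\delta u|^2$. Dividing by $\int\varphi^2$ and letting $\theta\to0$ gives $w^\top R_i(\tau)w\ge\rho_i|w|^2$. As $\mathbb U_i-\mathbb U_i$ is a neighborhood of $0$,

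$$
R_i(\tau)=\nabla_{uu}^2h_i(u_i^*(\tau),p_i^*(\tau))\succeq\rho_iI .
$$

Thus $R_i(\tau)\succeq2\rho I$ with one $\rho>0$ for all $\xi$ and $T$ in question. This is immediate if $\rho_i$ is uniform. Otherwise, the case $\xi=0$, $\tau=T$ shows that $\nabla^2_{uu}h_i$ is positive definite at $(u_i,x_i,\lambda_i)=(0,0,\nabla L_i(0))$. The pair $(u_i^*,p_i^*)$ stays within $K(\varepsilon+T)$ of this point, so it suffices to take $\varepsilon$ and $\bar T$ small.

By uniform continuity, there is $r_1\in(0,1]$, independent of $\xi$ and $T$, such that $h_i(\cdot,y)$ is $\rho$-strongly convex on

$$
D(\tau)=\{w\in\mathbb U_i:|w-u_i^*(\tau)|\le r_1\}\qquad\text{whenever }|y-p_i^*(\tau)|\le r_1 .
$$

*ii) Elimination of the control.* For such $y$, let $\kappa(\tau,y)$ be the minimizer of $h_i(\cdot,y)$ on $D(\tau)$. By (3), $\kappa(\tau,p_i^*(\tau))=u_i^*(\tau)$. Strong convexity and the variational inequalities for $w=\kappa(\tau,y)$ and $w'=\kappa(\tau,y')$ give

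$$
\rho|w-w'|^2\le\big(\nabla_uh_i(w',y')-\nabla_uh_i(w',y)\big)^\top(w-w')\le K|y-y'|\,|w-w'|.
$$

Hence $\kappa$ is Lipschitz in $y$ with constant $L=K/\rho$. It is also jointly continuous. Indeed, the points $w\in\mathbb U_i$ with $|w-u_i^*(\tau)|<r_1$ are dense in $D(\tau)$ and remain feasible at nearby times, so every limit of minimizers is the unique minimizer.

*iii) The fixed point.* Let $\|p-p^*\|\le r_1$, and let $Y$ be the set of continuous $y=(x,\lambda)$ with $\|y-p_i^*\|\le r_1$. Define $F(y,p)=(x^+,\lambda^+)$ by

$$
x^+(\tau)=\xi_i+\int_0^\tau f_i,\qquad
\lambda^+(\tau)=\nabla L_i\big(x^+(T)\big)+\int_\tau^T\nabla_{x_i}H_i ,
$$

with both integrands evaluated at $y$, $u=\kappa(\cdot,y(\cdot))$ and $p$. The integrands are Lipschitz in $(y,p)$. Because the terminal term uses $x^+(T)$, the pair $(y,p)$ enters only through integrals over intervals of length at most $T$. Therefore

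$$
\|F(y,p)-F(y',p')\|\le C\max\{\|y-y'\|,\|p-p'\|\},\qquad C=KT. \tag{6}
$$

Take $\bar T$ so small that $C<1$ and $LC<1$. Since $F(p_i^*,p^*)=p_i^*$, the map $F(\cdot,p)$ is a contraction of $Y$ into itself. By (6), its fixed point $y$ obeys

$$
\|y-p_i^*\|\le C\max\{\|y-p_i^*\|,\|p-p^*\|\},\qquad\text{so}\qquad\|y-p_i^*\|\le C\|p-p^*\|.
$$

Its control obeys $\|u-u_i^*\|\le L\|y-p_i^*\|<r_1$. These are the estimates (5). The ball constraint in $D(\tau)$ is inactive, so $(u,y)$ solves (3). Any solution of (3) whose control and state–adjoint pair lie within $r_1$ of $u_i^*$ and $p_i^*$ is a fixed point, so it equals $(u,y)$.

*iv) Minimality.* Let $w(\tau)\in D(\tau)$ be another continuous control, with state $x+\zeta$. Gronwall's inequality gives $\|\zeta\|\le K\int|w-u|$. Integration of $\lambda^\top\dot\zeta$ by parts yields

$$
\begin{aligned}
\bar J_i(w)-\bar J_i(u)={}&\big[L_i(x+\zeta)-L_i(x)-\nabla L_i(x)^\top\zeta\big]_{\tau=T}\\
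&+\int_0^T\big(H_i(x+\zeta,w,\lambda)-H_i(x,u,\lambda)-\nabla_{x_i}H_i(x,u,\lambda)^\top\zeta\big)\mathrm d\tau .
\end{aligned}
$$

The bracket is at least $-K\|\zeta\|^2$. By i), $H_i(x,w,\lambda)-H_i(x,u,\lambda)\ge\frac\rho2|w-u|^2$, and the rest of the integrand is at least $-K|\zeta|(|\zeta|+|w-u|)$. By the Cauchy–Schwarz inequality,

$$
\bar J_i(w)-\bar J_i(u)\ge\Big(\frac\rho2-KT\Big)\int_0^T|w-u|^2\mathrm d\tau .
$$

For small $\bar T$, the control $u$ is thus the unique minimizer within distance $r_1$ of $u_i^*$, and $y=\Phi_i(p)$. ∎

Convergence of the asynchronous process now follows by counting events.

**Theorem 1.** *Let Assumption 1 hold, let $(r_1,L,C)$ be admissible at $\xi$, and let $e^0(\xi)\le r_1$. Then all updates are well defined, and*

$$
e^q(\xi)\le C^{\lfloor q/(s+d)\rfloor}e^0(\xi)\quad(q\ge0),\qquad\|u^q-u^*\|\le Le^q(\xi)\quad(q\ge s). \tag{7}
$$

**Proof.** By (5) and induction, all updates are defined and $e^q\le e^0$. Suppose that $e^q\le C^me^0$ for all $q\ge m(s+d)$, and let $q\ge(m+1)(s+d)$. Each block of $p^q$ was last computed at one of the events $q-s,\dots,q-1$, from iterates of index at least $q-s-d\ge m(s+d)$. Hence $e^q\le C^{m+1}e^0$. The control bound is the second part of (5) for each agent's latest update. ∎

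## 4. Stability analysis

The two remaining assumptions of PVG concern the centralized controller. Let $\mathbb X_\alpha=\{\xi\in\mathbb X_0:V(\xi)\le\alpha\}$.

**Assumption 3.** There are $\alpha,a_1,a_2,a_3>0$ such that, for $\xi\in\mathbb X_\alpha$,

$$
a_1|\xi|^2\le V(\xi)\le a_2|\xi|^2,\qquad V(x^*(\Delta t;\xi))\le V(\xi)-a_3|\xi|^2 .
$$

Moreover, $V$ is Lipschitz on $\mathbb X_0$ and twice continuously differentiable at $0$.

**Assumption 4.** There are $L_p,L_u>0$ such that, for $\xi\in\mathbb X_\alpha$ and $\xi'\in\mathbb X_0$,

$$
\|p^*(\cdot;\xi')-p^*(\cdot;\xi)\|\le L_p|\xi'-\xi|,\qquad\|u^*(\cdot;\xi')-u^*(\cdot;\xi)\|\le L_u|\xi'-\xi| .
$$

Under inputs in $\mathbb U$, plant trajectories starting in $\mathbb X_\alpha$ remain in $\mathbb X_0$ for one sampling period.

Assumption 3 makes $\sqrt V$ Lipschitz on $\mathbb X_0$ as well (cf. Zanelli et al., 2021, Rem. 4). To see this, note that

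$$
|V(\xi)-V(\xi')|\le c_1(|\xi|+|\xi'|)\,|\xi-\xi'|,\qquad\sqrt{V(\xi)}\ge c_2|\xi|
$$

on $\mathbb X_0$ for some $c_1,c_2>0$. The first bound follows from $\nabla V(\xi)=O(|\xi|)$ if both points are near $0$, and from Lipschitz continuity otherwise. The second extends from $\mathbb X_\alpha$ to the bounded set $\mathbb X_0$ because $V>\alpha$ outside $\mathbb X_\alpha$. Dividing the first bound by $\sqrt{V(\xi)}+\sqrt{V(\xi')}$ proves the claim.

Let $L_V,\bar L_V>0$ be Lipschitz constants of $V$ and $\sqrt V$ on $\mathbb X_0$, and let $L_{f,x},L_{f,u}>0$ be those of $f$ on $\mathbb X_0\times\mathbb U$. In the notation of PVG, put

$$
\begin{gathered}
b_1'=\Delta t\,\mathrm e^{L_{f,x}\Delta t}L_{f,u}L,\qquad b_2'=\Delta t\,\mathrm e^{L_{f,x}\Delta t}(L_{f,x}+L_{f,u}L_u),\\
b_1=L_Vb_1',\qquad\bar b_1=\bar L_Vb_1',\qquad b_2=L_pb_2'/\sqrt{a_1},\qquad b_3=1+L_pb_1',\\
a=a_3/a_2\in(0,1],\qquad\tilde a=1-\sqrt{1-a}.
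\end{gathered}
$$

Consider $\bar\alpha\in(0,\alpha]$ and $r>0$ such that

$$
(r_1,L,C)\text{ is admissible on }\mathbb X_{\bar\alpha},\qquad b_1r\le a\bar\alpha,\qquad b_2\sqrt{\bar\alpha}+b_3r\le r_1. \tag{8}
$$

The state of plant and optimizer at step $k$ is $z_k=(x_k,p^{\bar q})$, with error $e_k=e^{\bar q}(x_k)$. Define

$$
\Gamma=\{(\xi,p):\xi\in\mathbb X_{\bar\alpha},\ \|p-p^*(\cdot;\xi)\|\le r\},
$$

$$
q_1=\Big(1+\log_C\frac{r}{b_2\sqrt{\bar\alpha}+b_3r}\Big)(s+d),\qquad
q_2=\Big(1+\log_C\frac{\tilde a}{\tilde ab_3+\bar b_1b_2}\Big)(s+d).
$$

**Theorem 2** (PVG, Theorem 2). *Let Assumptions 1–4 hold. Constants satisfying (8) exist whenever $\Delta t\le T<\bar T$. For any horizon and any constants satisfying (8), let $\bar q>\max\{q_1,q_2\}$. If the first run is initialized with $e^0(x_0)\le r_1$ and $z_0\in\Gamma$, then $z_k\in\Gamma$ for all $k$, and*

$$
|x(t)|+\sqrt{V(x_k)}+e_k\le c\,\mu^k\,(|x_0|+e_0),\qquad t\in[t_k,t_{k+1}]. \tag{9}
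$$

*The constants $c>0$ and $\mu\in(0,1)$ do not depend on $z_0$, the update order or the realized delays. Thus the closed loop is exponentially stable, and the value function and the optimization error decay exponentially.*

**Proof.** On $\mathbb X_{\bar\alpha}$ we have $|\xi|+\|u^*(\cdot;\xi)\|\le(1+L_u)\sqrt{\bar\alpha/a_1}$. For $T<\bar T$, Lemma 1 therefore gives (8) if first $\bar\alpha$ and then $r$ is taken small.

Now assume (8) and put $\gamma=C^{\lfloor\bar q/(s+d)\rfloor}$. Note that $\bar q>q_1>s$, since $b_3\ge1$. Rounding down loses less than one, so $\bar q>q_1$ and $\bar q>q_2$ imply

$$
\gamma\,(b_2\sqrt{\bar\alpha}+b_3r)<r,\qquad\gamma\,(b_2\bar b_1/\tilde a+b_3)<1. \tag{10}
$$

By the second inequality, a weight $\sigma>0$ slightly below $\tilde a/\bar b_1$ satisfies

$$
\mu:=\max\{1-\tilde a+\bar b_1\sigma,\ \gamma(b_2/\sigma+b_3)\}<1 .
$$

Let $v_k=\sqrt{V(x_k)}$ and $W_k=\max\{v_k,e_k/\sigma\}$. Suppose that $z_k\in\Gamma$ and $e^0(x_k)\le r_1$. We show that the same holds at step $k+1$ and that $W_{k+1}\le\mu W_k$.

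We have $\|\hat u-u^*(\cdot;x_k)\|\le Le_k$ by (7), and $\|u^*(\cdot;x_k)\|\le L_u|x_k|$ by Assumption 4. Together with $f(0,0)=0$, Gronwall's inequality gives

$$
|x(t_k+\tau)-x^*(\tau;x_k)|\le b_1'e_k,\qquad|x^*(\tau;x_k)-x_k|\le b_2'|x_k|,\qquad0\le\tau\le\Delta t. \tag{11}
$$

Assumption 3 gives $V(x^*(\Delta t;x_k))\le(1-a)v_k^2$. Combining (11) with the Lipschitz bounds for $V$, $\sqrt V$ and $p^*$, and using the warm start and (8), we obtain

$$
\begin{aligned}
V(x_{k+1})&\le(1-a)v_k^2+b_1e_k\le\bar\alpha,\\
v_{k+1}&\le(1-\tilde a)v_k+\bar b_1e_k\le\mu W_k,\\
e^0(x_{k+1})&\le e_k+L_p|x_{k+1}-x_k|\le b_2v_k+b_3e_k\le r_1 .
\end{aligned}
$$

By the first and third lines, Theorem 1 applies at $x_{k+1}$ and yields $e_{k+1}\le\gamma(b_2v_k+b_3e_k)$. This is at most $r$ by (10), and at most $\sigma\mu W_k$ by the choice of $\mu$. The induction is complete.

It follows that $W_k\le\mu^kW_0\le\mu^k(\sqrt{a_2}\,|x_0|+e_0/\sigma)$. Finally, (11) gives $|x(t)|\le(1+b_2')v_k/\sqrt{a_1}+b_1'e_k$ on $[t_k,t_{k+1}]$, which proves (9). ∎

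## 5. Comparison and analytical validation

**i) Relation to the original statement.** The set $\Gamma$ and the thresholds $q_1,q_2$ are given by the same expressions as in PVG. The stability proof uses $(r_1,L,C)$ only through (7), so it also applies to sharper constants or longer horizons for which (7) is known. Three points of wording differ.

- *Implicit conventions.* The short horizon and the initialization within $r_1$ are hypotheses of Theorem 1 of PVG, which supplies their constant $C$. The identity $u^*(\cdot;0)=0$ is used in the proof of their Lemma 2.
- *Perturbations.* PVG print $\mathbb U_i$ as the range of $\delta u$ in Assumption 2. We read it as $\mathbb U_i-\mathbb U_i$, as required by the theorem of Dontchev and Hager that they invoke. By scaling, the two versions agree when $0$ is interior to $\mathbb U_i$.
- *Constants.* PVG print the factor $\sqrt{a_2}$ in $b_2$, but bounding $|\xi|$ by $\sqrt{V(\xi)}$ requires $1/\sqrt{a_1}$. Their explicit choices of $\bar\alpha$ and $r$ are replaced by the two inequalities in (8) that those choices are meant to ensure.

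**ii) The initial optimization error.** The last estimate in the proof of PVG bounds $|x(t)|$ in terms of $|x_0|$ alone. This follows from (9) whenever $e_0$ is at most a fixed multiple of $|x_0|$, for instance for the initial guess $p^0=p^*(\cdot;0)$. In general the term $e_0$ is necessary. Consider two agents with

$$
\dot x_i=-2x_i+x_j+u_i\quad(j\ne i),\qquad l_i=\tfrac12u_i^2,\qquad L_i=\tfrac12x_i^2,\qquad\mathbb U_i=[-1,1].
$$

The set $\mathbb X_0=[-1,1]^2$ is invariant under all admissible inputs. With the symmetric system matrix $A$, the adjoint $\lambda^*(\tau)=\mathrm e^{A(T-\tau)}x^*(T)$ also stays in this set. Hence $u^*=-\lambda^*$ and the solution is linear in $\xi$, which gives Assumption 4. Assumption 2 holds with $\rho_i=1$.

The map $\xi\mapsto x^*(T)$ is injective, since $x^*(T)=0$ forces $u^*=0$ and then $\xi=0$. Thus $V$ is a positive definite quadratic form. Shifting $u^*$ by $\Delta t$ and extending it by zero lowers the cost by at least $\frac12(1-\mathrm e^{-2\Delta t})|x^*(T)|^2$. Approximating this input by continuous ones gives Assumption 3 for every $T\ge\Delta t$. So Theorem 2 applies for $\Delta t\le T<\bar T$ and any schedule satisfying Assumption 1.

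Start the plant at the origin, and take as initial guess zero states and adjoints equal to a small constant $\eta\neq0$. Then $z_0\in\Gamma$, and each update satisfies $u_i=-\lambda_i$ and $\dot\lambda_i=2\lambda_i-\tilde\lambda_j$. If a new adjoint vanished identically on $[0,\Delta t]$, so would an earlier one. By induction none does, so the plant leaves the origin for every finite $\bar q$.

## 6. Conclusions

The stability theorem for asynchronous sensitivity-based DMPC has a short proof from first principles. Eliminating the control pointwise reduces the analysis of the optimizer to the estimate (6), which replaces both the parametric stability theorem and the separate contraction analysis. Delays enter only through a count of events, and a single induction gives invariance, exponential decay and the bound between sampling instants. The elimination relies on pure input constraints, so state constraints would require a different argument.
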